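# Sharp Lower Bounds for the Constants in RKHS Approximation by Bessel Functions and Its $L^p$ Analogue

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tian, Sheng and Wang bounded the error of approximation by balls of a reproducing kernel Hilbert space (RKHS) of Bessel type by a first-order semigroup modulus of smoothness. They also showed that this modulus is equivalent to a $K$-functional. We study the least constants in these two inequalities for moduli of every order $r$. In $L^2$ the Jackson constant is found exactly. For the Bessel heat semigroup on $L^p(\mathbb R_+,x^{2\alpha+1}dx)$, both constants have the exact order $\min\{\alpha+1,p^*\}^{r/2}$, where $p^*=\max\{p,p/(p-1)\}$. For the Poisson semigroup they stay bounded. The main result is an asymptotic formula for the $K$-functional constant of the heat semigroup when $\alpha$ and $p^*$ both tend to infinity, at any relative rate. In particular, the best constant in the first-order strong converse inequality for the Gauss–Weierstrass operator on $L^1(\mathbb R^d)$ or $C_0(\mathbb R^d)$ is asymptotic to $G\pi^{-3/2}\sqrt d$, where $G$ is Catalan's constant.

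**Keywords:** Bessel function; Fourier–Bessel transform; $K$-functional; modulus of smoothness; Jackson inequality; strong converse inequality; semigroup of operators; best constant

## 1. Introduction

Learning rates for kernel regularized regression are governed by the distance from the target function to large balls of an RKHS (see [1]). Let $L_K$ be the integral operator of the kernel, assumed injective, and put $A=L_K^{-1/2}$. The RKHS norm of $g$ is $\|Ag\|$, so this distance is

$$I(f,\gamma)=\inf\{\|f-g\|:\ g\in\mathcal D(A),\ \|Ag\|\le\gamma\}.\tag{1}$$

Definition (1) makes sense whenever $-A$ generates a strongly continuous contraction semigroup $T(t)$ on a Banach space. For an integer $r\ge1$, the associated $K$-functional and modulus of smoothness are

$$D_r(f,t)=\inf_{g\in\mathcal D(A^r)}\big(\|f-g\|+t^r\|A^rg\|\big),\qquad \omega_r(f,t)=\|(1-T(t))^rf\|.$$

Given $\tau>0$, denote by $\mathcal J_r(\tau)$ and $\mathcal C_r$ the least constants such that

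$$I(f,\gamma)\le\mathcal J_r(\tau)\,\omega_r\Big(f,\frac{\tau\|f\|}{\gamma}\Big),\qquad D_r(f,t)\le\mathcal C_r\,\omega_r(f,t)\tag{2}$$

for all $f\ne0$ and $\gamma,t>0$. The first is a Jackson inequality. The second is the strong converse of the elementary bound $\omega_r\le2^rD_r$.

Tian, Sheng and Wang [2], continuing [3], proved (2) in $L^2$ for kernels given by Fourier–Bessel series and transforms, with $r=\tau=1$ and unspecified constants. Their principal examples are $A=(-l_\alpha)^{1/2}$ and $A=-l_\alpha$, where $l_\alpha$ is the Bessel operator. The moduli are then the errors of the Poisson and Gauss convolution operators. They asked for Jackson inequalities of higher order. The tool behind their results is the theorem of Ditzian and Ivanov [4, Theorem 5.1] that $\mathcal C_r<\infty$ whenever

$$t\|AT(t)\|\le N,\qquad t>0.\tag{3}$$

We determine how far these results can be improved. In $L^2$ we find $\mathcal J_r(\tau)$ exactly, and it does not depend on the kernel. In $L^p$ the two examples behave differently. Put

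$$p^*=\max\{p,p'\},\qquad\Lambda=\sqrt{\min\{\alpha+1,p^*\}},$$

where $p'$ is the conjugate exponent. The Poisson constants are bounded in $\alpha$ and $p$, while for the Gauss operator $\mathcal J_r(1)$ and $\mathcal C_r$ have the exact order $\Lambda^r$. Our main result, Theorem 3, gives the leading term of $\mathcal C_r$ as $\Lambda\to\infty$.

Section 2 collects notation and three lemmas. Sections 3 and 4 state the results in $L^2$ and in $L^p$, and Section 5 contains the proofs. Section 6 compares the results with earlier work. A general proposition on semigroups is proved in Appendix A.

## 2. Preliminaries

Let $\alpha>-\frac12$ and

$$d\mu_\alpha=\frac{x^{2\alpha+1}dx}{2^\alpha\Gamma(\alpha+1)},\qquad l_\alpha=\frac{d^2}{dx^2}+\frac{2\alpha+1}{x}\frac d{dx}.$$

Put $X_p=L^p(\mathbb R_+,d\mu_\alpha)$ for $1\le p<\infty$, and $X_\infty=C_0[0,\infty)$. The constants in (2) refer to real functions. We use complex functions freely, since a real operator on $X_p$ keeps its norm under complexification, and an approximant of a real function can be replaced by its real part.

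Unspecified positive constants depend only on $r$ and on any parameters shown as subscripts. We write $a\asymp b$ if $c\le a/b\le C$, and $a\sim b$ if $a/b\to1$.

The heat semigroup is the Bessel convolution

$$W_tf=f*_Bk_t,\qquad k_t(x)=(2t)^{-\alpha-1}e^{-x^2/4t},$$

with Fourier–Bessel multiplier $e^{-t\lambda^2}$. The Poisson semigroup $P_t$ has multiplier $e^{-t\lambda}$. Both are symmetric Markov semigroups, strongly continuous on every $X_p$ (see [5]). They correspond to $A=-l_\alpha$ and $A=(-l_\alpha)^{1/2}$. By dilation invariance, their constants in (2) do not change if the step of the modulus is fixed to be $1$.

**Lemma 1.** *On $X_p$, $1\le p\le\infty$, inequality (3) holds with $N=\Lambda$ for $W_t$ and with $N=\sqrt2$ for $P_t$.*

For $\alpha\ge1$ we use the variable $v=x^2/(4\alpha)$. Up to a constant factor, the map $f\mapsto v^{\alpha/p}f(2\sqrt{\alpha v})$ is an isometry of $X_p$ onto $L^p(\mathbb R_+,dv)$, or onto $C_0$ if $p=\infty$. It carries $l_\alpha$ into

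$$\mathcal L_p=\frac1\alpha\,\partial_v\,v\,\partial_v+\Big(1-\frac2p\Big)\partial_v-\frac{\alpha}{pp'v}.\tag{4}$$

From now on, integral kernels are taken with respect to Lebesgue measure in this variable. We call $\int|Q(v,w)|\,dw$ and $\int|Q(v,w)|\,dv$ the row and column integrals of $Q$. If they are bounded by $a$ and $b$, respectively, Schur's test gives $\|Q\|_{p\to p}\le a^{1-1/p}b^{1/p}$.

For $0<v<w$ write

$$\kappa=\frac\alpha{p^*},\qquad y=\frac{w^2-v^2}\alpha,\qquad\Pi=\frac{(w-v)^{r-1}}{(r-1)!}\Big(\frac vw\Big)^\kappa .$$

Kernels written in terms of $y$ are understood to vanish for $w\le v$.

**Lemma 2.** *Let $\alpha\ge1$.*

*(i) For $k>0$ we have $(v/w)^\kappa e^{-k^2y}\le e^{1-2k(w-v)/\Lambda}$. Hence the row and column integrals of $\Pi e^{-k^2y}$ are at most $C(\Lambda/k)^r$.*

*(ii) For $c>0$, the row and column integrals of $(w/\alpha)e^{-cy}$ are at most $1/c$.*

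*(iii) Let $F(y,s)$ be measurable, $1$-periodic in $s$ and locally Lipschitz in $y$, with $|F|+|\partial_yF|\le e^{-y}$. Then, uniformly in $v$ and $F$,*

$$\int_v^\infty\Pi\,F(y,w)\,dw=\int_v^\infty\Pi\int_0^1F(y,s)\,ds\,dw+O(\Lambda^{r-1}).$$

We also need the periodic heat kernel

$$\theta(y,s)=\sum_{k\in\mathbb Z}e^{-2\pi^2k^2y}e^{2\pi iks}=\frac1{\sqrt{2\pi y}}\sum_{j\in\mathbb Z}e^{-(s-j)^2/2y}$$

and the functions

$$m(y)=\theta(y,\tfrac14)-1,\qquad E(y)=\frac4\pi\sum_{j=0}^\infty\frac{(-1)^j}{2j+1}e^{-2\pi^2(2j+1)^2y}.\tag{5}$$

**Lemma 3.** *We have $E(y)=\int_0^1|\theta(y,s)-\theta(y,\frac14)|\,ds$. The functions $E$ and $m$ extend smoothly to $[0,\infty)$. They and each of their derivatives are $O(e^{-2\pi^2y})$.*

## 3. The Exact Jackson Constant in the Hilbert Space Setting

For the Fourier–Bessel series kernels of [2], $A$ multiplies the $i$-th coefficient by $h_i^{-1/2}$, where $h_i\to0$ are the eigenvalues of $L_K$. For the transform kernels, $A$ has the multiplier $\mathcal F_B^{(\alpha)}(\phi)^{-1/2}$, where $\phi$ is integrable and has a positive Fourier–Bessel transform. The next theorem covers both.

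**Theorem 1.** *Let $A$ be an unbounded, nonnegative self-adjoint operator on a Hilbert space. For $r\ge1$ and $\tau>0$,*

$$\mathcal J_r(\tau)=\sup_{x>1}\frac{1-1/x}{(1-e^{-\tau x})^r}.\tag{6}$$

*The constant does not decrease if $\gamma/\|f\|$ is required to be large.*

**Corollary 1.** *In this setting $\mathcal J_r(\tau)\ge1$, with equality if and only if*

$$\tau\ge\tau_r:=\sup_{x>1}\frac1x\log\frac1{1-(1-1/x)^{1/r}}.$$

*Moreover, $\tau_1=1/e$, and $\tau_r\sim\log r$ as $r\to\infty$.*

This answers the question in [2] about higher orders. It also improves Theorems 1 and 2 there to

$$I(f,\gamma)\le\omega_1\Big(f,\frac{\|f\|}{e\gamma}\Big),$$

in which neither the constant $1$ nor the factor $1/e$ can be reduced.

## 4. Sharp Lower Bounds with the Fourier–Bessel Transform in $L^p$

**Theorem 2.** *Let $\alpha>-\frac12$, $1\le p\le\infty$, $r\ge1$ and $\tau\ge1$. For the heat semigroup on $X_p$,*

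$$\mathcal J_r(\tau)\asymp1+(\Lambda/\tau)^r,\qquad\mathcal C_r\asymp\Lambda^r.$$

*For the Poisson semigroup on $X_p$, $\mathcal J_r(\tau)\asymp\mathcal C_r\asymp1$. The implied constants depend only on $r$.*

Thus the Poisson estimate [2, (44)] extends to all $p$ with a uniform constant. The Gauss estimate [2, (49)] does so exactly when its step is enlarged by a factor of order at least $\Lambda$. Taking $p=\infty$ and $\alpha=N^2-1$, and using Proposition A1(i), we obtain the optimal form of the Ditzian–Ivanov theorem.

**Corollary 2.** *For $N\ge1$, the supremum of $\mathcal C_r$ over all strongly continuous contraction semigroups satisfying (3) is $\asymp N^r$.*

The leading term of $\mathcal C_r$ comes from the resolvents of the Bessel operator at the points $2\pi ik$. For an integer $k\ne0$, let $R_k=(-l_\alpha-2\pi ik)^{-1}$, transferred to $L^p(dv)$. Let $G_k$ be the operator with kernel

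$$G_k(v,w)=(v/w)^\kappa\,e^{2\pi ik(w-v)-2\pi^2k^2y}.$$

**Proposition 1.** *For all sufficiently large $\alpha$ and all $2\le p\le\infty$, we have $\|R_k-G_k\|_{p\to p}\le C_k$. For $1\le p<2$ the same holds with $G_k$ replaced by its transpose.*

For $\kappa\ge0$ define

$$\Psi_r(\kappa)=\sup_{a>0}\int_a^\infty\frac{(b-a)^{r-1}}{(r-1)!}\Big(\frac ab\Big)^\kappa E(b^2-a^2)\,db.\tag{7}$$

**Theorem 3.** *Fix $r\ge1$. For the heat semigroup on $X_p$,*

$$\mathcal C_r\sim\alpha^{r/2}\,\Psi_r(\alpha/p^*)\qquad\text{as }\min\{\alpha,p^*\}\to\infty.$$

*No relation between $\alpha$ and $p^*$ is assumed, and $p=1,\infty$ are allowed.*

The two extreme regimes are explicit. Let $\beta(s)=\sum_{j\ge0}(-1)^j(2j+1)^{-s}$, so that $\beta(2)=G$ is Catalan's constant.

**Corollary 3.** *Consider the heat semigroup on $X_p$, with $r$ fixed and $\min\{\alpha,p^*\}\to\infty$.*

*(i) If $\alpha/p^*\to0$, then*

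$$\mathcal C_r\sim\frac{2\,\Gamma(r/2)\,\beta(r+1)}{\pi\,(r-1)!}\Big(\frac\alpha{2\pi^2}\Big)^{r/2}.$$

*(ii) If $\alpha/p^*\to\infty$, then $\mathcal C_r\sim B_r\,(p^*)^{r/2}$, where*

$$B_r=\max_{x>0}\frac4\pi\sum_{j=0}^\infty\frac{(-1)^j}{2j+1}\Big(\frac1x+4\pi^2(2j+1)^2x\Big)^{-r}.$$

*In particular, $B_1=\max_{u>0}(1-\operatorname{sech}u)/(4u)\approx0.0958$.*

**Corollary 4.** *Consider the Gauss–Weierstrass semigroup $e^{t\Delta}$ on the whole of $L^p(\mathbb R^d)$, where $d\ge2$, $1\le p\le\infty$, and $C_0(\mathbb R^d)$ is used for $p=\infty$. The heat semigroup estimates of Theorem 2, and Corollary 3(i), hold with $\alpha=d/2-1$. In particular, for $p=1$ and $p=\infty$,*

$$\mathcal C_1\sim\frac{G}{\pi^{3/2}}\sqrt d,\qquad\mathcal C_2\sim\frac d{64}\qquad(d\to\infty).$$

## 5. Proofs

Two elementary facts about contraction semigroups are used repeatedly. First, for real $\xi$ and $u>0$,

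$$1-e^{i\xi u}T(u)=(A-i\xi)\int_0^ue^{i\xi s}T(s)\,ds.\tag{8}$$

Second, $V=\frac12(1-T(\frac12))$ is a contraction with $\|V^rg\|\le\|A^rg\|$, so

$$D_r(f,1)\ge\|V^rf\|.\tag{9}$$

**Proof of Lemma 1.** We have $t\partial_tk_t=(x^2/4t-\alpha-1)k_t$. Under $k_t\,d\mu_\alpha$, the variable $x^2/4t$ has a gamma distribution with mean and variance $\alpha+1$. Hence $\|t\partial_tk_t\|_1\le\sqrt{\alpha+1}$, and (3) holds with this constant.

For $1<p<\infty$, a symmetric Markov semigroup is holomorphic and contractive on $L^p$ in the sector $|\arg z|<\arccos|1-2/p|$ (see [6]). This sector contains the disc of centre $t$ and radius $2t/\sqrt{pp'}$. Cauchy's estimate gives (3) with constant $\sqrt{pp'}/2\le\sqrt{p^*}$.

Finally, $P_t=\int_0^\infty W_s\,\nu_t(s)\,ds$ with the probability density $\nu_t(s)=t(4\pi s^3)^{-1/2}e^{-t^2/4s}$. Here $t\partial_t\nu_t=(1-t^2/2s)\nu_t$, and under $\nu_t$ the variable $t^2/2s$ has mean $1$ and variance $2$. ∎

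**Proof of Lemma 2.** (i) Combine the two estimates

$$\kappa\log\frac wv+k^2y=\int_v^w\Big(\frac\alpha{p^*u}+\frac{2k^2u}\alpha\Big)du\ge\frac{2k(w-v)}{\sqrt{p^*}},$$

$$k^2y\ge\frac{k^2(w-v)^2}\alpha\ge\frac{2k(w-v)}{\sqrt\alpha}-1.$$

(ii) The row integrals equal $1/(2c)$. For the columns use $y\ge w(w-v)/\alpha$.

(iii) Fix $v$. Put $\Phi(w,s)=\Pi F(y,s)$, $P(w)=(w-v)^{r-1}/(r-1)!$ and $H(w)=(v/w)^\kappa e^{-y}$. Then $|\partial_w\Phi|\le P'H-PH'$. On an interval $J$ of length one, the two integrals in (iii) differ by

$$\Big|\int_J\int_J\big(\Phi(s,s)-\Phi(w,s)\big)\,ds\,dw\Big|\le\int_J(P'H-PH').$$

Sum over $J=[v+j,v+j+1]$ and integrate by parts. The total is at most $1+2\int_v^\infty P'H$, which is $O(\Lambda^{r-1})$ by (i). ∎

**Proof of Lemma 3.** Jacobi's product formula shows that $\theta(y,\cdot)$ is even and decreases on $[0,\frac12]$. So $\theta(y,s)-\theta(y,\frac14)$ has the sign of $\cos2\pi s$, and integration against $\operatorname{sgn}\cos2\pi s$ gives $E(y)$. The bounds at infinity follow from the Fourier series. Smoothness at $0$ follows from the Gaussian series and the identity $E'(y)=2\partial_s\theta(y,\frac14)$. ∎

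**Proof of Theorem 1 and Corollary 1.** Let $\|f\|=1$ and define $g=\min\{1,\gamma/A\}f$ by the spectral theorem. Then $\|Ag\|\le\gamma$ and $f-g=(1-\gamma/A)_+f$. Comparing this multiplier with $(1-e^{-\tau A/\gamma})^r$ gives the upper bound in (6).

Conversely, fix $x>1$ and a point $a>0$ of the spectrum, which may be arbitrarily large. Put $\gamma=a/x$, and take a unit vector $f$ with spectral support in $[a-\varepsilon,a+\varepsilon]$. If $\|Ag\|\le\gamma$, then

$$\|f-g\|\ge1-|\langle Ag,A^{-1}f\rangle|\ge1-\frac\gamma{a-\varepsilon}.$$

Also $\omega_r(f,\tau/\gamma)\le(1-e^{-\tau(a+\varepsilon)/\gamma})^r$. Letting $\varepsilon\to0$ proves (6).

The quotient in (6) tends to $1$ as $x\to\infty$. It is at most $1$ for all $x$ exactly when $\tau\ge\tau_r$. We have $\tau_1=\sup_{x>1}x^{-1}\log x=1/e$. Since $(1-1/x)^{1/r}\le1-1/(rx)$, we have $\tau_r\le\log r$ for $r\ge3$. Each fixed $x>1$ gives $\tau_r\ge x^{-1}\log r-O_x(1)$ as $r\to\infty$. ∎

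**Proof of Theorem 2.** The upper bounds follow from Lemma 1 and Proposition A1(i).

For either semigroup, $A$ is unbounded. Choose unit vectors $f_j=Ag_j$ with $g_j\to0$. By (3), $T(s)f_j\to0$ for every $s>0$, so $\omega_r(f_j,1)\to1$ and $\|V^rf_j\|\to2^{-r}$. For every $f$,

$$2I(f,\gamma)\ge\|(1-T(s))f\|-s\gamma.\tag{10}$$

Using (9), and (10) with small $s$, we obtain $\mathcal C_r\ge2^{-r}$ and $\mathcal J_r(\tau)\ge\frac12$.

It remains to treat the heat semigroup for $\Lambda\ge\Lambda_0$, where $\Lambda_0\ge2$ depends only on $r$. Then $b=1-2/p$ satisfies $\frac12\le|b|\le1$. Fix a nonzero $\varphi\in C_c^\infty(0,1)$ and put

$$\xi=2\pi\lceil\tau\rceil,\qquad s=\frac\xi\Lambda\Big(v-\frac\alpha{\Lambda\xi}\Big),\qquad f(v)=e^{-i\xi v/b}\varphi(s).$$

With $u(s)=1+\Lambda^2s/\alpha$, formula (4) gives $(\mathcal L_p+i\xi)f=(\xi/\Lambda)\,e^{-i\xi v/b}\,\mathcal M\varphi$, where

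$$\mathcal M=\Big(\frac{\partial_s}\Lambda-\frac ib\Big)u\Big(\frac{\partial_s}\Lambda-\frac ib\Big)+b\,\partial_s-\frac{\Lambda^2}{pp'u}.$$

Since $\Lambda^2\le2\alpha$ and $\Lambda^2\le pp'$, the coefficients of $\mathcal M$ and each of their derivatives are bounded on $[0,1]$, uniformly in $\alpha,p,\tau$. Therefore

$$\|(A-i\xi)^jf\|\le C(\xi/\Lambda)^j\|f\|,\qquad1\le j\le r.$$

Let $f_0$ be the real or imaginary part of $f$, chosen so that $\|f_0\|\ge\frac12\|f\|$. By (8),

$$\omega_r(f_0,1)\le C(\tau/\Lambda)^r\|f_0\|,\qquad\|(1+W_{\pi/\xi})f_0\|\le C\Lambda^{-1}\|f_0\|.\tag{11}$$

If $\Lambda_0$ is large, then $\|(1-W_{\pi/\xi})f_0\|\ge\frac32\|f_0\|$. As $\pi\tau/\xi\le\frac12$, (10) gives $I(f_0,\tau\|f_0\|)\ge\frac12\|f_0\|$. Hence $\mathcal J_r(\tau)\ge c(\Lambda/\tau)^r$.

For $\tau=1$, the second estimate in (11) gives $\|(1-V)f_0\|\le C\Lambda^{-1}\|f_0\|$. Thus $\|V^rf_0\|\ge\frac12\|f_0\|$ for large $\Lambda_0$, and (9) yields $\mathcal C_r\ge c\Lambda^r$. ∎

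**Proof of Proposition 1.** Constants in this proof may depend on $k$. Put $z=-2\pi ik$. The classical Green function of $z-l_\alpha$ with respect to $x^{2\alpha+1}dx$ is $(x_1x_2)^{-\alpha}I_\alpha(\sqrt z\,x_1)K_\alpha(\sqrt z\,x_2)$ for $x_1\le x_2$, where $I_\alpha,K_\alpha$ are the modified Bessel functions. Hence

$$R_k(v,w)=2\alpha\Big(\frac vw\Big)^{\alpha/p-\alpha/2}I_\alpha\big(2\sqrt{\alpha z(v\wedge w)}\big)\,K_\alpha\big(2\sqrt{\alpha z(v\vee w)}\big).$$

Replacing $p$ by $p'$ transposes this kernel, so we may assume $p\ge2$.

We use the uniform expansions [7, §10.41(ii)–(iii)]. As $\alpha\to\infty$, uniformly for $Z\ne0$ with $|\arg Z|\le\pi/4$,

$$I_\alpha(\alpha Z)=\frac{e^{\alpha\eta(Z)}(1+O(1/\alpha))}{\sqrt{2\pi\alpha}\,(1+Z^2)^{1/4}},\qquad K_\alpha(\alpha Z)=\sqrt{\frac\pi{2\alpha}}\,\frac{e^{-\alpha\eta(Z)}(1+O(1/\alpha))}{(1+Z^2)^{1/4}},$$

where $\eta'(Z)=\sqrt{1+Z^2}/Z$. Put

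$$q(u)=\sqrt{1+4zu/\alpha},\qquad\zeta(u)=\frac{\alpha(q(u)-1)}{2u},\qquad\rho(u)=\sqrt{1+u/\alpha}.$$

Then

$$R_k(v,w)=\frac{1+O(1/\alpha)}{\sqrt{q(v)q(w)}}\exp\Big(-\int_{v\wedge w}^{v\vee w}\zeta\Big)\times\begin{cases}(v/w)^{\alpha/p},&v<w,\\ (w/v)^{\alpha/p'},&w<v.\end{cases}$$

The functions $q$ and $\zeta$ depend only on $u/\alpha$ and $k$. We have $|q|\asymp\rho$ and $\operatorname{Re}\zeta>0$ for all $u>0$, and $\operatorname{Re}\zeta\ge c/\rho$ for $u\ge\alpha/2$. For $u\le\alpha$,

$$q=1+O(u/\alpha),\qquad\zeta=-2\pi ik+\frac{4\pi^2k^2u}\alpha+O\Big(\frac{u^2}{\alpha^2}\Big),\qquad\operatorname{Re}\zeta\ge\frac{cu}\alpha.\tag{12}$$

For each fixed $c>0$, the symmetric kernel

$$Z_c(v,w)=(\rho(v)\rho(w))^{-1/2}\exp\Big(-c\Big|\int_v^w\frac{du}{\rho(u)}\Big|\Big)$$

has uniformly bounded row integrals. To see this, substitute $s=\int_v^wdu/\rho=2\alpha(\rho(w)-\rho(v))$ and note that $\rho(w)/\rho(v)\le1+|s|$. We now estimate $R_k-G_k$ on three regions.

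*Region $w<v$.* Here $G_k=0$. Since $p'\le2$, we have $\alpha/(p'u)+\operatorname{Re}\zeta\ge c/\rho$ for all $u$. Thus $|R_k|\le CZ_c$.

*Region $w>\max\{v,\alpha\}$.* Here $|G_k|\le(w/\alpha)e^{-y}$. Integration over $[(v+w)/2,w]$ gives $\int_v^w\operatorname{Re}\zeta\ge c(w-v)/\rho(w)$. Also $\int_v^wdu/\rho\le2(w-v)/\rho(w)$. So again $|R_k|\le CZ_c$, with a smaller $c$.

*Region $v<w\le\alpha$.* By (12) and $\int_v^wu^2\alpha^{-2}du\le wy/\alpha$,

$$|R_k-G_k|\le\frac C\alpha+C\,\frac w\alpha(1+y)e^{-cy}.$$

By Lemma 2(ii) and the bound for $Z_c$, each region contributes bounded row and column integrals. Schur's test completes the proof. ∎

**Proof of Theorem 3.** Put

$$\Omega(v)=\int_v^\infty\Pi\,E(y)\,dw,\qquad\Omega^*=\sup_{v>0}\Omega(v).$$

Rescaling by $\sqrt\alpha$ gives $\Omega^*=\alpha^{r/2}\Psi_r(\kappa)$, and Lemma 2(i) gives $\Omega^*=O(\Lambda^r)$. Since $\mathcal C_r\asymp\Lambda^r$, it suffices to prove $\mathcal C_r=\Omega^*+o(\Lambda^r)$.

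We apply Proposition A1(ii) with $N=\Lambda$ and use its notation $c_k$, $U_n$, $U_n^{\rm odd}$. By Proposition 1 and Lemma 2(i),

$$\|R_k^r-G_k^r\|\le C_k\Lambda^{r-1},\qquad G_k^r(v,w)=\Pi\,e^{2\pi ik(w-v)-2\pi^2k^2y}.\tag{13}$$

Here and below, the explicit kernels are transposed when $p<2$. Their norms can therefore always be computed, without transposing, on $L^{p^*}(dv)$.

*Step 1: a smooth approximant.* Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Put $\psi(s)=\chi(s)s^{r-1}/(r-1)!$, and let $Q$ have the kernel

$$(v/w)^\kappa Q_0(v,w),\qquad Q_0(v,w)=\psi(w-v)\,m(y).$$

We claim that

$$\|AQ\|\le C\Lambda^{r-1}.\tag{14}$$

If $h$ is continuous with compact support, then $Qh$ corresponds to an even Schwartz function of $x$, so it lies in $\mathcal D(A)$. For $p\ge2$, the kernel of $-AQ$ is $(v/w)^\kappa\mathcal L_\infty Q_0$, with $\mathcal L_\infty$ acting in $v$. For $p<2$, it is the transpose of $(v/w)^\kappa\mathcal L_1Q_0$, with $\mathcal L_1$ acting in $w$.

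On the support of $Q_0$ we have $w-v\ge1$, hence $1/\alpha\le w/\alpha\le y$. There the first and second derivatives of $y$ are at most $2w/\alpha$ in absolute value, and the coefficients of $\mathcal L_1$ and $\mathcal L_\infty$ are at most $2+y$. By Lemma 3, both kernels are bounded by

$$C\Big(\frac vw\Big)^\kappa e^{-2y}\Big(|\psi'(w-v)|+|\psi''(w-v)|+\frac w\alpha\,\psi(w-v)\Big).$$

The first two terms have row and column integrals $O(\Lambda^{r-1})$ by Lemma 2(i). For the third, use $(v/w)^\kappa e^{-y}\psi(w-v)\le C\Lambda^{r-1}$ and Lemma 2(ii). Since $A$ is closed, (14) follows.

*Step 2: the upper bound.* Put

$$\theta_n(y,s)=\sum_{k\in\mathbb Z}c_ke^{-2\pi^2k^2y}e^{2\pi iks}.$$

Removing the cutoff $\chi$ changes $Q$ by an operator of norm $O(1)$. So, by (13), $U_n-Q$ differs by $O_n(\Lambda^{r-1})$ in norm from the operator with kernel

$$\Pi\,\big(\theta_n(y,w-v)-\theta(y,\tfrac14)\big).\tag{15}$$

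The function $\theta_n(y,\cdot)$ is the convolution of $\theta(y,\cdot)$ with a probability density, namely the $r$-fold convolution of the Fejér kernel. Lemma 3 therefore gives

$$\int_0^1|\theta_n(y,s)-\theta(y,\tfrac14)|\,ds\le E(y).$$

Apply Lemma 2(iii) to a constant multiple of $|\theta_n(y,s-v)-\theta(y,\frac14)|$. It shows that the row integrals of (15) are at most $\Omega^*+O_n(\Lambda^{r-1})$. The column integrals are $O_n(\Lambda^r)$ by Lemma 2(i).

Now use Schur's test, the inequality $a^{1-1/p^*}b^{1/p^*}\le a+b/p^*$, and $p^*\ge\Lambda^2$. They give $\|U_n-Q\|\le\Omega^*+O_n(\Lambda^{r-1})$. Together with (14) and (A3), this yields

$$\sup_{\|h\|\le1}D_r(U_nh,1)\le\Omega^*+O_n(\Lambda^{r-1}).\tag{16}$$

Insert (16) into (A1). Letting first $\Lambda\to\infty$ and then $n\to\infty$, we obtain $\mathcal C_r\le\Omega^*+o(\Lambda^r)$.

*Step 3: the lower bound.* Put $G^{\rm odd}=\sum_{k\text{ odd}}c_kG_k^r$, $\sigma(w)=\operatorname{sgn}\cos2\pi w$, and

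$$\Omega_k(v)=\int_v^\infty\Pi\,e^{-2\pi^2k^2y}\,dw\le C\Lambda^r/k,\qquad k\ge1.$$

By Lemma 2(iii),

$$G^{\rm odd}\sigma(v)=\frac4\pi\sum_{k=1,3,5,\dots}\frac{(-1)^{(k-1)/2}}k\,c_k\cos(2\pi kv)\,\Omega_k(v)+O_n(\Lambda^{r-1}).$$

If $c_k\cos2\pi kv$ is replaced by $1$, the main term becomes $\Omega(v)$. The terms of the series are $O(\Lambda^r/k^2)$. Hence, given $\varepsilon>0$, for all large $n$ and small $\delta>0$, depending only on $\varepsilon$ and $r$,

$$G^{\rm odd}\sigma(v)\ge\Omega(v)-\varepsilon\Lambda^r-O_n(\Lambda^{r-1})\qquad\text{if }\operatorname{dist}(v,\mathbb Z)\le\delta.\tag{17}$$

Next write

$$\Omega(v)=\int_0^\infty\frac{s^{r-1}}{(r-1)!}\Big(1+\frac sv\Big)^{-\kappa}E\Big(\frac{2vs+s^2}\alpha\Big)ds.$$

The middle factor is nondecreasing in $v$, while $E\ge0$ and $|E'(y)|\le Ce^{-y}$. By Lemma 2(i), for $u\ge0$,

$$\Omega(v+u)\ge\Omega(v)-Cu\Lambda^{r+1}/\alpha\ge\Omega(v)-2Cu\Lambda^{r-1}.\tag{18}$$

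Choose $v_0$ with $\Omega(v_0)\ge\Omega^*-\varepsilon\Lambda^r$. After decreasing $\delta$, (18) gives $\Omega\ge\Omega^*-2\varepsilon\Lambda^r$ on $J=[v_0,v_0+\delta\Lambda]$.

Take $h=\sigma\,\mathbf 1_{[v_0,v_0+\lambda\Lambda]}$. By Lemma 2(i), we can choose $\lambda=\lambda(r,n,\varepsilon)$ so that $|G^{\rm odd}(\sigma-h)|\le\varepsilon\Lambda^r$ on $J$. For large $\Lambda$, (17) now shows that $G^{\rm odd}h\ge\Omega^*-5\varepsilon\Lambda^r$ on a subset of $J$ of measure at least $\delta^2\Lambda$. Therefore

$$\|G^{\rm odd}\|_{p^*\to p^*}\ge(\Omega^*-5\varepsilon\Lambda^r)\,(\delta^2/\lambda)^{1/p^*},$$

and the last factor tends to $1$.

By (13), the same bound holds for $\|U_n^{\rm odd}\|$ up to $O_n(\Lambda^{r-1})$. The discontinuities of $h$ are harmless when $p=\infty$, because this integral operator has the same norm on $C_0$ and on $L^\infty$. Since $\varepsilon$ is arbitrary and $n$ may be taken arbitrarily large, (A1) gives $\mathcal C_r\ge\Omega^*-o(\Lambda^r)$. ∎

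**Proof of Corollary 3.** (i) By monotone convergence, $\Psi_r(\kappa)\uparrow\Psi_r(0)$ as $\kappa\downarrow0$. The function $E$ decreases, since $E'=2\partial_s\theta(\cdot,\frac14)\le0$, and $b^2-a^2\ge(b-a)^2$. So for $\kappa=0$ the supremum in (7) is approached as $a\to0$. Termwise integration gives

$$\Psi_r(0)=\int_0^\infty\frac{s^{r-1}}{(r-1)!}E(s^2)\,ds=\frac{2\,\Gamma(r/2)\,\beta(r+1)}{\pi\,(r-1)!\,(2\pi^2)^{r/2}}.$$

(ii) Substitute $a=x\sqrt\kappa$ and $b=a+s/\sqrt\kappa$ to obtain

$$\kappa^{r/2}\Psi_r(\kappa)=\sup_{x>0}\int_0^\infty\frac{s^{r-1}}{(r-1)!}\Big(1+\frac s{\kappa x}\Big)^{-\kappa}E\Big(2xs+\frac{s^2}\kappa\Big)ds.$$

Since $\kappa\log(b/a)+b^2-a^2\ge2s$, the integrand is at most $Cs^{r-1}e^{-2s}$. If $\kappa\to\infty$ and $x\to x_0\in[0,\infty]$, the product of its last two factors tends to $e^{-s/x_0}E(2x_0s)$, read as $0$ when $x_0$ is $0$ or $\infty$. Dominated convergence and compactness of $[0,\infty]$ allow us to pass to the limit in the supremum. Termwise integration then gives $B_r$. For $r=1$, use the partial fraction expansion of $\operatorname{sech}u$ with $u=1/(4x)$. ∎

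**Proof of Corollary 4.** The proof of Lemma 1 applies unchanged on $\mathbb R^d$, which gives the upper bounds of Theorem 2. The space $X_p$ is the subspace of radial functions. Averaging an approximant over rotations shows that, for radial $f$, the quantities $I$ and $D_r$ are the same in both spaces. Hence all lower bounds carry over.

For the asymptotic upper bound, let $\Gamma_\varepsilon$ be the Euclidean heat kernel. Then $U_ne^{\varepsilon\Delta}h=(U_n\Gamma_\varepsilon)*h$. Young's inequality and (16) for $p=1$ give

$$D_r(U_ne^{\varepsilon\Delta}h,1)_p\le D_r(U_n\Gamma_\varepsilon,1)_1\,\|h\|_p\le\big(\alpha^{r/2}\Psi_r(0)+O_n(\alpha^{(r-1)/2})\big)\|h\|_p.$$

Let $\varepsilon\to0$ and apply (A1). The two displayed values follow from $\beta(2)=G$ and $\beta(3)=\pi^3/32$. ∎

## 6. Further Discussions

Formula (4) explains why the constants grow. When $\alpha$ and $p^*$ are large, $W_t$ acts almost as a translation by $t$ in the variable $v$ on a long range of $v$. A modulus taken at the single step $t$ then barely detects functions of period $t$. Theorem 3 measures how diffusion and the weight together limit this effect.

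The finiteness of $\mathcal C_r$ is due to Ditzian and Ivanov [4]. Proposition A1(i) is a quantitative form of their theorem, and the new content of Corollary 2 is the lower bound. Ditzian and Prymak [8, Theorem 4.2] treat the Gauss–Weierstrass semigroup using (3) with $N=d$, and leave the constants unspecified. Domínguez, Li, Tikhonov, Yang and Yuan [9, Section 4] inspect the proof in [4] to obtain dimension-free bounds for the Ornstein–Uhlenbeck semigroup at fixed $1<p<\infty$. We know of no earlier lower bound for the constants in (2) that grows with the dimension, and of no earlier asymptotic formula for them.

The closest lower bound is that of Lai, Li and Li [10]. They use radial approximate eigenfunctions on thin shells to show that Littlewood–Paley constants of the heat semigroup, maximized over the dimension, have order $\sqrt p$ for large $p$. The test functions in Theorem 2 are of the same kind, with estimates uniform in both $\alpha$ and $p$. Theorem 3 needs all odd frequencies together. The role of $1+T(t)$ goes back to Kato's characterization of holomorphic semigroups [11]. Subtracting $\theta(y,\frac14)$ and testing against $\operatorname{sgn}\cos2\pi s$ is the classical argument of Favard (see [12, Chapter 7]).

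Our $L^p$ results concern the Fourier–Bessel transform and the Euclidean heat semigroup, and do not cover Fourier–Bessel series. We have not determined the leading coefficient of $\mathcal J_r(\tau)$ in $L^p$, or the limit of $\mathcal C_r$ as $\alpha\to\infty$ with $1<p<\infty$ fixed. For these two quantities Theorem 2 gives the exact order.

## Appendix A

Let $T(t)=e^{-tA}$ be a strongly continuous contraction semigroup on a complex Banach space, satisfying (3) with $N\ge\frac12$. It is then bounded and holomorphic in a sector [13, Theorem II.4.6], so $R_k=(A-2\pi ik)^{-1}$ exists for integers $k\ne0$. For $n\ge2$ put

$$c_k=(1-|k|/n)_+^r,\qquad U_n=\sum_{k\ne0}c_kR_k^r,\qquad U_n^{\rm odd}=\sum_{k\text{ odd}}c_kR_k^r.$$

**Proposition A1.** *(i) We have $\mathcal J_r(\tau)\le C(1+N/\tau)^r$ and $\mathcal C_r\le CN^r$.*

*(ii) Let $\mathcal C_r'$ be the least constant in $D_r(f,1)\le\mathcal C_r'\,\omega_r(f,1)$. With $\epsilon_n=Cn^{-1/4}N^r+C_nN^{r-1}$,*

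$$\|U_n^{\rm odd}\|-\epsilon_n\le\mathcal C_r'\le\sup_{\|h\|\le1}D_r(U_nh,1)+\epsilon_n.\tag{A1}$$

**Proof.** Replacing $A$ by $tA$, we may assume that the step of the modulus is $1$. All bounded operators below commute.

*Step 1: inverting $1-T(1)$.* Suppose $Y=A^2Z$, with $\|Y\|\le a$ and $\|Z\|\le b$. By (3), $\|T(j)Y\|\le\min\{a,4N^2b/j^2\}$. Hence $\Sigma(Y)=\sum_{j\ge0}T(j)Y$ converges in norm, and comparison with an integral gives

$$(1-T(1))\Sigma(Y)=Y,\qquad\|\Sigma(Y)\|\le a+4N\sqrt{ab}.\tag{A2}$$

*Step 2: the Jackson inequality.* For $\lambda>0$ put $H_\lambda=A(A+\lambda)^{-1}$. Then $\|H_\lambda\|\le2$ and $A(1-H_\lambda)=\lambda H_\lambda$. Take $\lambda=2^{-2r-1}\tau$ and $g=f-H_\lambda^{2r}f$. We have $Ag=\lambda\sum_{j=1}^{2r}H_\lambda^jf$, so $\|Ag\|\le\tau\|f\|$. Applying (A2) to $Y=H_\lambda^2$, with $a=4$ and $b=\lambda^{-2}$, gives

$$\|f-g\|\le(4+8N/\lambda)^r\,\omega_r(f,1).$$

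We also record that

$$D_r(u,1)\le C\|A^ju\|,\qquad u\in\mathcal D(A^j),\quad1\le j\le r.\tag{A3}$$

Indeed, expand $u=(H_1+(1-H_1))^{2r}u$, and take as approximant the sum of the terms of degree less than $r$ in $H_1$. Both parts of the $K$-functional are then at most $C\|H_1^ru\|\le C\|A^ju\|$.

*Step 3: the $K$-functional.* Let $F_n(s)=\sin^2(\pi ns)/(n\sin^2\pi s)$ be the Fejér kernel, $n\ge1$, and put

$$Y_n=\tfrac12(1+T(1))-\int_0^1F_n(s)T(s)\,ds.$$

Let $\phi_n''=-F_n$ with $\phi_n(0)=\phi_n(1)=0$. Then $\phi_n\ge0$ and $\phi_n'(0)=-\phi_n'(1)=\frac12$. Two integrations by parts give $Y_n=A^2\int_0^1\phi_n(s)T(s)\,ds$. Moreover,

$$\int_0^1\phi_n=\frac12\int_0^1s(1-s)F_n(s)\,ds\le\Big(\int_0^1F_n(s)\sin^2\pi s\,ds\Big)^{1/2}\le n^{-1/2}.$$

By (A2),

$$\|\Sigma(Y_n)\|\le2+6Nn^{-1/4}.\tag{A4}$$

Put $S=\int_0^1T(s)\,ds$ and $M=\frac12+\Sigma(Y_1)$. Then $\|M\|\le CN$, $AS=1-T(1)$ and $(1-T(1))M=1-S$. With $h=(1-T(1))^rf$, we have

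$$f=M^rh+\sum_{j=1}^r\binom rjS^j(1-S)^{r-j}f,\qquad A^jS^j(1-S)^{r-j}f=M^{r-j}h.$$

So (A3) gives

$$D_r(f,1)\le D_r(M^rh,1)+CN^{r-1}\|h\|.\tag{A5}$$

Since $D_r(M^rh,1)\le\|M\|^r\|h\|$, part (i) is proved.

*Step 4: reduction to resolvents.* For a positive integer $\nu$, (8) gives

$$R_k(1-T(\nu))=\int_0^\nu e^{2\pi iks}T(s)\,ds.$$

Also $2\pi ikR_kT(\nu)=R_kAT(\nu)-T(\nu)$. With $\nu=\lceil N\rceil$ we obtain $\|R_k\|\le\nu+(\|R_k\|+1)/2\pi$, so $\|R_k\|\le CN$.

Put $M_n=\sum_{0<|k|<n}(1-|k|/n)R_k$. For every $\nu$,

$$\sum_{j=0}^{\nu-1}T(j)(Y_1-Y_n)=\int_0^\nu(F_n(s)-1)T(s)\,ds=M_n(1-T(\nu)).$$

Since $R_k+R_{-k}=2AR_kR_{-k}$, (3) shows that $M_nT(\nu)\to0$ as $\nu\to\infty$. Hence $M-M_n=\frac12+\Sigma(Y_n)$.

For $k\ne l$ we have $R_kR_l=(R_k-R_l)/(2\pi i(k-l))$, so each mixed term in the expansion of $M_n^r$ has norm $O(N^{r-1})$. Together with (A4), this gives

$$\|M^r-U_n\|\le Cn^{-1/4}N^r+C_nN^{r-1}.\tag{A6}$$

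The upper bound in (A1) follows from (A5) and (A6).

*Step 5: the lower bound.* Recall that $V=\frac12(1-T(\frac12))$, and put $\widetilde M=VM+\frac12\int_0^{1/2}T(s)\,ds$. Then

$$(1-T(1))\widetilde M=V(1-S)+VS=V.$$

Thus $f=\widetilde M^rh$ satisfies $\omega_r(f,1)\le\|h\|$, and (9) gives

$$\mathcal C_r'\ge\|V^r\widetilde M^r\|\ge\|V^{2r}M^r\|-CN^{r-1}.$$

On $X_p$ these are real operators, so real $h$ suffice. By (8) with $u=\frac12$, we have $\|VR_k\|\le\frac14$ for even $k$ and $\|(1-V)R_k\|\le\frac14$ for odd $k$. Hence $\|V^{2r}U_n-U_n^{\rm odd}\|\le C_nN^{r-1}$, and (A6) completes the proof. ∎
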